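\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cY}{\mathcal{Y}}

\title{Latent Correlations Let a Zero-Inflated Copula EDA Approximate the Global Minimum of Bounded-Order Submodular Objectives in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Estimation-of-distribution algorithms (EDAs) search by repeatedly fitting a sampling law to selected individuals. Faust, Nitzsche and Becker proposed zero-inflated Gaussian laws for sparse problems, in the hope that learned latent correlations can replace problem-specific operators. We prove that they can, for a copula version of their model on a large class of non-separable, multimodal problems. Our EDA uses histogram marginals with an atom at zero, fitness-proportional selection, a small mutation rate, and a regularized likelihood refit. Suppose that the objective takes values in $[0,1]$, has interactions of bounded order, and is submodular after an unknown set of coordinates is reversed. Then, from every initial model and with noisy evaluations, the expected cost of a sample comes within $\eps$ of the global minimum. The population size and the number of generations are polynomial, with large exponents, in the dimension, the number of histogram cells, and $1/\eps$. The interaction graph is arbitrary and unknown. The class includes minimum $s$--$t$ cuts and $\ell_0$-penalized quadratics with nonpositive couplings on a box. The proof rests on a gradient domination inequality, which shows that every approximately stationary regularized model is nearly optimal. We also show that the same algorithm with independent masks needs exponentially many evaluations on a cubic objective in the class, whatever the population size. Requiring the active values to be Gaussian, or to be independent of the masks, creates false local minima already in two dimensions.
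\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse optimization is difficult because parameters are often useful only in groups. Activating one of them costs a penalty and gains little, whereas activating many and readjusting the others may gain a great deal. A search method must either be told which parameters belong together or find this out from the objective values.

Faust, Nitzsche and Becker \citep{faust} take the second route. Their estimation-of-distribution algorithm (EDA) samples from a zero-inflated Gaussian (ZIG) law, in which one latent correlation matrix couples all zero indicators and all active values. They argue that refitting this law makes hand-designed sparsity operators and bi-level schemes unnecessary, and they support this with a control benchmark. They leave convergence open and note that the available theory does not reach high-dimensional, non-separable, noisy problems.

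This work addresses the question behind their proposal: \emph{on which problems does learning a latent correlation matrix lead an EDA to the global optimum with polynomial effort?} Some restriction is unavoidable, since even quadratic objectives on supports are NP-hard. For objectives built from fixed types of interactions between zero indicators, together with arbitrary activation costs, the boundary of tractability is known to be submodularity \citep{cohen}. We show that a latent Gaussian EDA reaches this boundary. It is not told which coordinates interact, nor with which sign. Selection moves the correlations toward a coupling under which the expected cost is convex in the marginals, and moves the marginals toward the optimum at the same time.

\paragraph{Contributions.}
We study a Gaussian copula with histogram marginals and an atom at zero. With two levels per coordinate it is, up to a small mutation, the mask law of the ZIG model. We combine it with proportional selection and a regularized likelihood refit, in place of the truncation selection and pairwise inversion of \citep{faust}. Call an objective \emph{sign-submodular} if it is submodular after some coordinates are reversed. Our results are the following.
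\begin{itemize}[itemsep=0.2em]
\item On sign-submodular objectives, every approximately stationary model is nearly globally optimal, provided the regularization is sufficiently weak (Section~\ref{sec:landscape}, with proofs in Appendix~\ref{app:landscape}). The tolerances are inverse polynomial in the problem size, in $1/\eps$, and in a curvature ratio. That ratio is $1$ for pairwise objectives and polynomial for every fixed interaction order.
\item For sign-submodular objectives of fixed order with values in $[0,1]$, the finite-population EDA reaches expected error $\eps$ after polynomially many noisy evaluations, from any initial model (Section~\ref{sec:runtime}, with proofs in Appendices~\ref{app:runtime} and~\ref{app:classes}). This holds for a full refit and for a one-step gradient refit. The latter also runs in polynomial time. The result extends to Lipschitz objectives of the same kind on a box, with an $\ell_0$ penalty.
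\item Natural restrictions of the model fail (Section~\ref{sec:baselines}, with proofs in Appendix~\ref{app:baselines}). With independent masks, the algorithm needs exponentially many evaluations on a cubic submodular objective from the uniform start. With Gaussian active values, or without value--mask dependence, a two-dimensional sparse quadratic has a false local minimum.
\end{itemize}
These problems are already solvable in polynomial time by algorithms designed for them. What is new is that the generic loop of sampling, selecting and refitting solves them. We know of no earlier polynomial guarantee for an EDA on this class, even for pairwise objectives on supports.

\paragraph{Organization.}
Section~\ref{sec:background} discusses earlier work. Section~\ref{sec:model} defines the sampling law and the algorithm. Section~\ref{sec:landscape} shows that the algorithm can only come to rest near the optimum, and Section~\ref{sec:runtime} bounds the time it takes to get there. Section~\ref{sec:baselines} treats restricted models, and Section~\ref{sec:conclusion} concludes.

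\section{Background and Related Work}
\label{sec:background}

\subsection{Convergence of estimation-of-distribution algorithms}

Classical global convergence theorems assume an infinite population and a model that reproduces the selected distribution exactly, for instance through a factorization matched to the objective \citep{mmo,zhang}. Published finite-population runtime analyses mostly concern independent marginals \citep{krejca}. Doerr and Krejca \citep{doerrkrejca} prove a limitation of such models and show experimentally that a bivariate EDA overcomes it. Kimura and Akimoto \citep{kimura} analyze Gaussian updates with full covariance adaptation, with a conditional convergence result for the mean.

The closest landscape result is due to Caramanis et al.\ \citep{caramanis}. For many combinatorial problems they construct mixtures of exponential families on which regularized gradient descent finds near-optimal laws. They also observe that product laws have bad stationary points. Their families need not be efficiently samplable. For our class this is a real obstacle, since approximating the partition function of a ferromagnetic Ising model with mixed fields is \#BIS-hard \citep{goldberg}. A Gaussian copula can always be sampled efficiently.

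Our analysis of a single generation uses the observation of Dayan and Hinton \citep{dayan} that a reward-weighted likelihood fit is a step of the EM algorithm.

\subsection{Submodular objectives and sparse solutions}

Submodular functions can be minimized in polynomial time \citep{gls}. Edmonds' greedy algorithm \citep{edmonds} supplies linear lower bounds, and the expected cost under a comonotone coupling is the convex Lov\'asz extension \citep{lovasz}. Bach \citep{bach} develops this for products of ordered sets. Hazan and Kale \citep{hazan} use the extension with bandit feedback, and Axelrod, Liu and Sidford \citep{axelrod} give fast additive approximations. These methods have the coupling, and hence the orientation of every coordinate, built in. Atamt\"urk and G\'omez \citep{atamturk} and Han, G\'omez and Pang \citep{han} exploit submodularity in sparse problems with indicator variables.

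Among evolutionary methods, Neumann, Reichel and Skutella \citep{neumann} show that standard single-objective algorithms can need exponential time for minimum $s$--$t$ cuts. They obtain a polynomial bound with a bicriteria formulation that evaluates flows.

\subsection{Zero-inflated and copula models}

Copula EDAs separate the marginals from the dependence structure \citep{soto}. Faust et al.\ \citep{faust} name non-Gaussian active values and small regularized correlation updates as directions for their model, and we adopt both. It is classical that raising Gaussian correlations lowers the expectation of a submodular function \citep{muller}. This monotonicity says nothing about a model whose correlation gradient is merely small. The bound needed for such models is the main technical step of this paper.

\section{The Zero-Inflated Gaussian Copula Model}
\label{sec:model}

Each of $d\ge2$ coordinates takes one of the ordered \emph{levels} $0,\dots,m$, where $m\ge1$. We write $\cY=\{0,\dots,m\}^d$ and $n=dm$. For $m=1$ the levels mean ``inactive'' and ``active''. For real parameters the levels label consecutive cells of an interval, one of which is the single point $\{0\}$, and the parameter is drawn uniformly from its cell.

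We minimize $f:\cY\to[0,1]$ and put $f^*=\min f$. An evaluation at $x$ returns a random number in $[0,1]$ with mean $f(x)$, independently of everything else given $x$.

\subsection{Sampling law}

A \emph{step} is a pair $e=(i,a)$ with $1\le i\le d$ and $1\le a\le m$, so there are $n$ steps. The model has a probability $p_e$ for each step and a correlation matrix $\Sigma=(\rho_{ij})$. We draw
\[
Z\sim\mathcal N(0,\Sigma),\qquad Y=y(Z),\qquad
y(z)_i=\#\{a: z_i\ge\tau_{ia}\},\qquad \tau_{ia}=\Phi^{-1}(1-p_{ia}).
\]
Thus $p_{ia}=\Pr(Y_i\ge a)$. With $p_{i0}=1$ and $p_{i,m+1}=0$, level $a$ has probability $\pi_{ia}=p_{ia}-p_{i,a+1}$. One latent determines both whether a coordinate is zero and which cell it occupies otherwise, so $\Sigma$ carries mask--mask, value--mask and value--value dependence.

The individual $X$ arises from $Y$ by mutation: each coordinate is independently replaced, with probability $(m+1)\delta$, by a uniformly random level. The parameter vector $\theta=((p_e)_e,(\rho_{ij})_{i<j})$ ranges over the compact convex set
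\[
\Theta=\{\theta:\ \pi_{ia}\ge\delta\text{ for all }i,a,\quad \Sigma\succeq\gamma I\}.
\]
This set has dimension at most $n^2$ and Euclidean diameter at most $2n$. We write $P_\theta$ for the law of $X$, and
\[
g(y)=\E[f(X)\mid Y=y],\qquad J(\theta)=\E_\theta f(X)=\E_\theta\, g(Y).
\]

\subsection{Algorithm}

The refit is based on the penalized log-likelihood
\[
h_\theta(x)=\log P_\theta(x)+\kappa\log\det\Sigma .
\]
Up to a constant, the penalty is the log-density of the LKJ prior on correlation matrices \citep{lkj}. It favors neither sign of any correlation.

\begin{algorithm}[ht]
\caption{Zero-Inflated Gaussian Copula EDA}
\label{alg:eda}
\begin{algorithmic}[1]
\State \textbf{Input:} initial model $\theta_0\in\Theta$, elite size $K$
\For{$t=0,1,2,\dots$}
\Repeat
\State Sample $X\sim P_{\theta_t}$ and observe its cost $C\in[0,1]$
\State Keep $X$ with probability $1-C/2$
\Until{$K$ elites $X^1,\dots,X^K$ have been kept}
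\State Obtain $\theta_{t+1}$ from the elites by the full refit or the gradient refit
\EndFor
\end{algorithmic}
\end{algorithm}

A generation of Algorithm~\ref{alg:eda} uses at most $2K$ evaluations in expectation.

\paragraph{Full refit.} Maximize $K^{-1}\sum_k h_\theta(X^k)$ over $\Theta$. This uses only the observed individuals.

\paragraph{Gradient refit.} This variant also uses the latents from which the elites were generated. Let $U_i\in(0,1)$ be the relative position of $\Phi(Z_i)$ within its level, defined by $\Phi(Z_i)=1-p_{iY_i}+U_i\pi_{iY_i}$. The pair $(Y,U)$ has the explicit log-density
\begin{equation}
\label{eq:complete}
\ell_\theta(y,u)=\sum_i\log\pi_{iy_i}-\tfrac12\log\det\Sigma-\tfrac12 z^\top(\Sigma^{-1}-I)z,
\qquad z_i=\Phi^{-1}(1-p_{iy_i}+u_i\pi_{iy_i}).
\end{equation}
Let $\hat s$ be the gradient of $K^{-1}\sum_k\ell_\theta(Y^k,U^k)+\kappa\log\det\Sigma$ at $\theta_t$. Maximize
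\[
\langle\hat s,\theta-\theta_t\rangle-\tfrac L2\|\theta-\theta_t\|^2
\]
over $\Theta$. Equivalently, project $\theta_t+\hat s/L$ onto $\Theta$.

\section{Stationary Models on Submodular Objectives}
\label{sec:landscape}

\subsection{The problem class}

For a step $e=(i,a)$, let $D_ef(y)$ be the change in $f$ when $y_i$ is raised from $a-1$ to $a$. It depends only on the other coordinates of $y$. The function $f$ is \emph{submodular} if $D_eD_{e'}f\le0$ for all steps $e,e'$ in different coordinates. It is \emph{sign-submodular} if this holds after replacing $y_i$ by $m-y_i$ in some coordinates. Adding arbitrary functions of single coordinates, such as an $\ell_0$ penalty, preserves both properties. We say that $f$ has \emph{order $r$} if it is a sum of functions of at most $r$ coordinates each. The summands need not be submodular.

Reversing coordinate $i$ maps $p_{ia}$ to $1-p_{i,m+1-a}$ and $\rho_{ij}$ to $-\rho_{ij}$ for $j\ne i$. This is an isometry of $\Theta$ that commutes with the algorithm. In the analysis we may therefore assume that $f$ is submodular, although the algorithm does not know the orientation.

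For steps in different coordinates, define
\begin{equation}
\label{eq:curv}
c_{ee'}(y)=-D_eD_{e'}g(y)=\bigl(1-(m+1)\delta\bigr)^2\;\E\bigl[-D_eD_{e'}f(X)\mid Y=y\bigr]\ \ge 0.
\end{equation}
The identity holds because the mixed difference vanishes when either coordinate is replaced by mutation. The \emph{curvature ratio} of $f$ at mutation level $\delta$ is the least $H\ge1$ such that
\[
\max_y c_{ee'}(y)\le H\min_y c_{ee'}(y)\qquad\text{for all such }e,e'.
\]
It measures how well an interaction can hide from the population. Pairs that do not interact impose no condition, and different pairs may have very different strengths.

\begin{proposition}
\label{prop:ratio}
Let $f:\cY\to[0,1]$ be submodular. If $f$ has order $r\ge2$, then $H\le(1+d/\delta)^{r-2}$. If $-D_eD_{e'}f\ge c_0>0$ for all steps in different coordinates, then $H\le2/c_0$.
\end{proposition}

The proof is in Appendix~\ref{app:classes}. Some hypothesis of this kind is necessary for any black-box algorithm: the needle $1-\one\{x=x^*\}$ on $\{0,1\}^d$ is sign-submodular for every $x^*$.

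\subsection{Gradient domination}

Put $A_{ij}=A_{ji}=-\partial J/\partial\rho_{ij}$ for $i<j$, and $A_{ii}=0$. For submodular $f$ these numbers are nonnegative. The next theorem bounds the global error by two directional derivatives, one toward the target marginals and one toward perfect correlation.

\begin{theorem}
\label{thm:domination}
Let $f$ be submodular with curvature ratio at most $H$. Let $\theta\in\Theta$ satisfy $\rho_{ij}\ge-1/10$ for all $i,j$. For any $y^*\in\cY$, put $p^*_{ia}=\one\{y_i^*\ge a\}$. Then
\[
\boxed{\;
J(\theta)-g(y^*)\ \le\ \langle\nabla_pJ(\theta),\,p-p^*\rangle+\frac{H}{\delta^{6}}\sum_{i\ne j}(1-\rho_{ij})A_{ij}.\;}
\]
\end{theorem}

The proof compares two ways of moving the latent vector until $Z_i$ meets a threshold. Moving it along $\one=(1,\dots,1)$ traces a chain in $\cY$ and yields one of Edmonds' global lower bounds. Moving it along the $i$th column of $\Sigma$ conditions on $Z_i$ and yields the gradient $\nabla_pJ$. The two moves disagree only if another coordinate crosses a threshold in one and not in the other. The probability of this event is controlled by the same Gaussian density that appears in the correlation gradient.

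\subsection{Every stationary model is nearly optimal}

Strong negative correlations need separate treatment, because the correlation gradient can be exponentially small there. The prior removes these plateaus. As we show in Appendix~\ref{app:runtime}, both refits ascend
\[
\Psi(\theta)=\log\bigl(1-J(\theta)/2\bigr)+\kappa\log\det\Sigma
\]
up to sampling error. We measure stationarity by
\[
\Gamma(\theta)=\max_{\theta'\in\Theta}\langle\nabla\Psi(\theta),\theta'-\theta\rangle .
\]
Given an accuracy $\eps\in(0,1]$ and a bound $H\ge1$, set
\begin{equation}
\label{eq:params}
\delta=\frac{\eps}{12n^2},\qquad
\kappa=\frac{\eps\delta^6}{60\,dH},\qquad
\gamma=\frac{\kappa^2}{n^4},\qquad
\zeta=\frac{\kappa}{100\,d^2},\qquad
L=\gamma^{-5}.
\end{equation}

\begin{theorem}
\label{thm:stationary}
Let $f:\cY\to[0,1]$ be sign-submodular with curvature ratio at most $H$, and use the parameters \eqref{eq:params}. Every $\theta\in\Theta$ with $\Gamma(\theta)\le\zeta$ satisfies $J(\theta)\le f^*+\eps/4$.
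\end{theorem}

\section{Runtime of the Algorithm}
\label{sec:runtime}

\subsection{Main result}

\begin{theorem}
\label{thm:main}
Let $f:\cY\to[0,1]$ be sign-submodular with curvature ratio at most $H$. Use the parameters \eqref{eq:params} and put $\eta=\zeta^2/(8n^2L)$. Run Algorithm~\ref{alg:eda} from any $\theta_0\in\Theta$ with either refit, returning in each generation a point of $\Theta$ whose refit objective is within $\eta\eps/24$ of the maximum. If
\[
\frac{K}{\log(5nK)}\ge\Bigl(\frac{96\,nL}{\eta\eps}\Bigr)^2
\qquad\text{and}\qquad
t\ge\frac1\eta\log\frac{12}{\eps},
\]
then
\[
\boxed{\;\E\,J(\theta_t)\le f^*+\eps.\;}
\]
Thus $K$ and $t$ can be taken polynomial in $d$, $m$, $H$ and $1/\eps$. For objectives of any fixed order, they can be taken polynomial in $d$, $m$ and $1/\eps$.
\end{theorem}

The last assertion follows from Proposition~\ref{prop:ratio}, since $\delta$ does not depend on $H$. The bound holds at every later generation with the same $K$, so genetic drift does not erode it.

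\subsection{Application to sparse problems}

In the following statements, the output is one sample from the final model.

\begin{corollary}
\label{cor:classes}
Fix $r\ge2$.
\begin{enumerate}[label=(\roman*),itemsep=0.2em]
\item \textbf{Supports and values.} Let $F=F_0+\lambda\|\cdot\|_0$ map $[-1,1]^d$ into $[0,1]$. Suppose that $F_0$ has order $r$, is $\Lambda$-Lipschitz in the maximum norm with $\Lambda\ge1$, and is submodular after the signs of some coordinates are changed. Then the EDA outputs $x$ with $\E F(x)\le\inf F+2\eps$, using $\operatorname{poly}(d,\Lambda,1/\eps)$ evaluations in expectation.
\item \textbf{Exact optimization.} For a sign-submodular objective of order $r$ on $\cY$ with integer values in $[0,M]$, the EDA outputs a minimizer with probability at least $1/2$, using $\operatorname{poly}(n,M)$ evaluations in expectation.
\item \textbf{Unbounded order, known orientation.} Let $f:\cY\to[0,1]$ be any submodular function. Run on $(1-\eps)f(y)+\eps\bigl(1-(\sum_iy_i/n)^2\bigr)$, the EDA outputs $x$ with $\E f(x)\le f^*+3\eps$, using $\operatorname{poly}(n,1/\eps)$ evaluations in expectation.
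\end{enumerate}
\end{corollary}

After rescaling, part (i) covers
\[
x^\top Qx-b^\top x+\lambda\|x\|_0,\qquad x\in[-1,1]^d,
\]
whenever $Q$ is symmetric and there are signs $s_i$ with $s_is_jQ_{ij}\le0$ for $i\ne j$. Examples are the Stieltjes matrices of sparse signal smoothing, and all matrices whose interaction graph is a forest. Convexity is not needed. Part (ii) covers minimum $s$--$t$ cuts with polynomially bounded integer capacities.

Part (ii) also matches the dichotomy of Cohen et al.\ \citep{cohen}. Fix finitely many integer-valued functions of binary indicators. Consider objectives that are sums of copies of these functions, each applied to distinct coordinates, plus integer linear terms written in unary. If all the fixed functions are submodular, the EDA solves every such instance with polynomial effort. Otherwise the problem is NP-hard. Indeed, large linear terms can pin all but two arguments of a non-submodular function so that a positive multiple of $x_ix_j$ remains, up to affine terms, and this encodes Max-Cut.

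\subsection{Computational complexity}

We count real arithmetic, uniform and Gaussian sampling, and evaluations of elementary functions, $\Phi$ and $\Phi^{-1}$ as unit operations. The gradient refit differentiates the explicit formula \eqref{eq:complete}. It then solves a convex quadratic problem with linear and semidefinite constraints to inverse polynomial accuracy. With this refit, the evaluation bounds above therefore yield polynomial expected running times. For the full refit we bound only the number of evaluations.

\section{Comparison with Restricted Models}
\label{sec:baselines}

\subsection{Independent masks}

Let $m=1$ and consider
\begin{equation}
\label{eq:cubic}
f(x)=\frac1{10}+\frac9{10}\,s-s^3,\qquad s=\frac{\|x\|_0}{d}.
\end{equation}
This is a concave function of the support size, so it is submodular. It has order $3$, values in $[0,1]$, and minimum $0$. By Theorem~\ref{thm:main} with $\eps=1/20$, Algorithm~\ref{alg:eda} finds a point of cost below $1/10$ with probability at least $1/2$ after polynomially many evaluations.

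\begin{theorem}
\label{thm:independent}
Run Algorithm~\ref{alg:eda} on \eqref{eq:cubic} with exact evaluations, with $\Sigma$ fixed to $I$, and with all initial activation probabilities equal to $1/2$. Take any $K\ge1$, any $\delta\in(0,1/2)$, and either exact refit, with any $L\ge\delta^{-2}$. With probability at least $1-e^{-d/1000}$, none of the first $e^{d/1000}$ evaluated points has cost below $1/10$.
\end{theorem}

Learning the mask correlations thus gives an exponential speed-up with the rest of the algorithm unchanged.

\subsection{Gaussian or uncoupled active values}

The next example explains why we use histogram marginals. The submodular objective
\[
F(x)=4(x_1-1-x_2)^2+(x_2-1)^2+\tfrac12\|x\|_0,\qquad x\in\R^2,
\]
has its minimum $F(2,1)=1$, while $F(1,0)=3/2$. Activating the second coordinate pays only if the first one jumps at the same time.

\begin{proposition}
\label{prop:trap}
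A random vector $X\in\R^2$ satisfies $\E F(X)\ge3/2$ in each of the following cases.
\begin{enumerate}[label=(\roman*),itemsep=0.2em]
\item Almost surely $X_1\in\{0,V\}$, where $V\sim\mathcal N(\mu,\sigma^2)$ and $(\mu-1)^2+\sigma^2\le10^{-5}$.
\item Almost surely $X_1\in\{0,V\}$, where $V\neq0$ has any law and is independent of the support of $X$, and $\Pr(X_1\ne0,\ X_2=0)\ge1/4$.
\end{enumerate}
\end{proposition}

By (i), the point mass at $(1,0)$ is a local minimum of the expected cost over ZIG laws (allowing $\sigma=0$), whatever the latent correlations. By (ii), flexible marginals do not help without value--mask dependence. With both, the model can shift a small amount of mass directly from $(1,0)$ to $(2,1)$.

\section{Conclusion}
\label{sec:conclusion}

Learned latent correlations can do the work of a specialized global optimization method. On sign-submodular objectives of bounded order, a zero-inflated Gaussian copula EDA comes within $\eps$ of the optimum with polynomially many noisy evaluations, from any initial model and on any interaction graph. This supports the proposal of \citep{faust} to model supports and values jointly. It also shows that the Gaussian form of the active values is a real restriction when values must jump as the support changes.

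\paragraph{Limitations.}
We do not prove convergence of the implementation in \citep{faust}, which uses truncation selection, an archive, and pairwise inversion with eigenvalue clipping. Our proof needs survival probabilities that are linear in the cost. The parameters \eqref{eq:params} require a target accuracy and a bound on the order or the curvature ratio. The exponents in Theorem~\ref{thm:main} run into the hundreds, so the theorem separates polynomial from exponential effort but does not suggest practical settings.

\paragraph{Future work.}
The main open questions are whether rank-based selection or a pairwise refit admits a similar guarantee, and whether correlation matrices of bounded rank plus a diagonal suffice. An analysis in the Fisher metric may also give much smaller exponents.

\appendix

\section{Gradient Domination and Stationarity}
\label{app:landscape}

This appendix proves Theorems~\ref{thm:domination} and~\ref{thm:stationary}. Throughout, $f$ is submodular. By \eqref{eq:curv}, so is $g$.

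\subsection{Notation and derivative identities}

\paragraph{Densities and thresholds.}
Let $\varphi$ be the standard normal density and $\varphi_2(\cdot,\cdot;\rho)$ the standard bivariate normal density with correlation $\rho$. Put $\bar\tau=\max_e|\tau_e|$. Since $p_e\in[\delta,1-\delta]$ and $1-\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$,
\begin{equation}
\label{eq:tau}
e^{\bar\tau^2/2}\le\frac1{2\delta}.
\end{equation}

\paragraph{Derivatives.}
With $e=(i,a)$, $e'=(j,b)$ and $i\neq j$,
\begin{align}
\frac{\partial J}{\partial p_e}&=\E\bigl[D_eg(Y)\mid Z_i=\tau_e\bigr],\label{eq:dp}\\
A_{ij}&=\sum_{a,b=1}^m\varphi_2(\tau_e,\tau_{e'};\rho_{ij})\;\E\bigl[c_{ee'}(Y)\mid Z_i=\tau_e,\ Z_j=\tau_{e'}\bigr].\label{eq:drho}
\end{align}
Both identities are linear in $g$, and the products $\prod_{k\in S}\one\{y_k\ge a_k\}$ span all functions on $\cY$. For such a product, $J$ is a Gaussian orthant probability. Then \eqref{eq:dp} follows by differentiating in a limit of integration, and \eqref{eq:drho} is Plackett's identity \citep{plackett}.

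\paragraph{Bounds.}
We have $|D_eg|\le1$ and $0\le c_{ee'}\le2$. On $\Theta$ we also have $1-\rho_{ij}^2\ge1-|\rho_{ij}|\ge\gamma$ for $i\neq j$. Hence
\begin{equation}
\label{eq:Abound}
\Bigl|\frac{\partial J}{\partial p_e}\Bigr|\le1,\qquad A_{ij}\ge0,\qquad\sum_{i,j}A_{ij}\le\frac{n^2}{\sqrt\gamma}.
\end{equation}

\subsection{Threshold crossings}

\begin{lemma}
\label{lem:crossing}
Let $e=(i,a)$ and $e'=(j,b)$ with $i\ne j$ and $\rho=\rho_{ij}\ge-1/10$. Put $N=\tau_e-Z_i$. Then
\[
\Pr\bigl(\tau_{e'}\text{ lies between }Z_j+\rho N\text{ and }Z_j+N\bigr)\le\delta^{-6}(1-\rho)\,\varphi_2(\tau_e,\tau_{e'};\rho).
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau_e$, $\tau'=\tau_{e'}$ and
\[
\sigma=\sqrt{1-\rho^2},\qquad\alpha=\frac{1-\rho}{\sigma},\qquad v=\frac{\tau'-\rho\tau}{\sigma},\qquad\beta=\alpha v .
\]
Then
\[
(1-\rho)\varphi_2(\tau,\tau';\rho)=\alpha\,\varphi(\tau)\varphi(v),\qquad\tau+\beta=\frac{\tau+\tau'}{1+\rho}.
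\]
Decompose $Z_j=\rho Z_i+\sigma Z'$, where $Z'$ is standard normal and independent of $N$. The event says that $Z'$ lies between $v-\alpha N$ and $v$. Since $\varphi(v-\alpha u)\le\varphi(v)e^{\beta u}$, its probability given $N$ is
\[
\Bigl|\int_0^N\alpha\,\varphi(v-\alpha u)\,du\Bigr|\le\alpha\,\varphi(v)\,|N|\,\bigl(1+e^{\beta N}\bigr).
\]
Now $N\sim\mathcal N(\tau,1)$. With $\psi(x)=(1+|x|)/\varphi(x)$, exponential tilting gives
\[
\E|N|\le\varphi(\tau)\psi(\tau),\qquad
\E\bigl[|N|e^{\beta N}\bigr]=e^{\beta\tau+\beta^2/2}\,\E|N+\beta|\le\varphi(\tau)\psi(\tau+\beta).
\]
It remains to show that $\psi(\tau)+\psi(\tau+\beta)\le\delta^{-6}$. Both arguments have absolute value at most $20\bar\tau/9$. We have $(20/9)^2<5$ and $1+20\bar\tau/9\le3e^{\bar\tau^2/2}$. By \eqref{eq:tau}, the sum is at most
\[
6\sqrt{2\pi}\,e^{3\bar\tau^2}\le16\,(2\delta)^{-6}\le\delta^{-6}.\qedhere
\]
\end{proof}

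\subsection{Proof of Theorem~\ref{thm:domination}}

\paragraph{A random greedy bound.}
For each step $e=(i,a)$ put $N_e=\tau_e-Z_i$. These $n$ numbers are almost surely distinct, because $\Sigma$ is nonsingular and the thresholds within a coordinate are distinct. As $s$ increases through $\R$, the point $y(Z+s\one)$ moves from $0$ to $m\one$ and takes step $e$ at time $N_e$. Define
\[
G_e=D_eg\bigl(y(Z+N_e\one)\bigr).
\]
Following Edmonds' argument, consider the coordinatewise minimum $y(Z+s\one)\wedge y^*$. It moves from $0$ to $y^*$ and takes exactly the steps with $p_e^*=1$. By submodularity $D_eg$ is nonincreasing, so the increment of $g$ at such a step is at least $G_e$. Telescoping along this path, and along the original path up to $s=0$, gives
\[
g(y^*)-g(0)\ge\sum_ep_e^*G_e,\qquad g(Y)-g(0)=\sum_e\one\{N_e\le0\}\,G_e .
\]
Therefore
\begin{equation}
\label{eq:greedy}
J(\theta)-g(y^*)\le\sum_e\E\bigl[G_e\,(\one\{N_e\le0\}-p_e^*)\bigr].
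\end{equation}

\paragraph{Passing to the gradient.}
Let $\Sigma_i$ be the $i$th column of $\Sigma$, and define
\[
\tilde G_e=D_eg\bigl(y(Z+N_e\Sigma_i)\bigr).
\]
The vector $Z+N_e\Sigma_i=(Z-Z_i\Sigma_i)+\tau_e\Sigma_i$ is independent of $Z_i$. Its law is that of $Z$ given $Z_i=\tau_e$. By \eqref{eq:dp},
\[
\E\bigl[\tilde G_e\,(\one\{N_e\le0\}-p_e^*)\bigr]=\frac{\partial J}{\partial p_e}\,(p_e-p_e^*).
\]
The factor $\one\{N_e\le0\}-p_e^*$ has absolute value at most one, so \eqref{eq:greedy} yields
\begin{equation}
\label{eq:replace}
J(\theta)-g(y^*)\le\langle\nabla_pJ,p-p^*\rangle+\sum_e\E|G_e-\tilde G_e| .
\end{equation}

\paragraph{The error term.}
Put $w_{ee'}=\max_yc_{ee'}(y)$. Pass from $y(Z+N_e\Sigma_i)$ to $y(Z+N_e\one)$ one level at a time. The two points agree in coordinate $i$. A step $e'=(j,b)$ with $j\ne i$ is crossed only on the event of Lemma~\ref{lem:crossing}, and crossing it changes $D_eg$ by at most $w_{ee'}$. Hence
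\[
\sum_e\E|G_e-\tilde G_e|\le\delta^{-6}\sum_{i\ne j}(1-\rho_{ij})\sum_{a,b}w_{ee'}\,\varphi_2(\tau_e,\tau_{e'};\rho_{ij}).
\]
Since $w_{ee'}\le Hc_{ee'}(y)$ for every $y$, the inner sum is at most $HA_{ij}$ by \eqref{eq:drho}. Substituting into \eqref{eq:replace} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:stationary}}

Fix $\theta$ with $\Gamma(\theta)\le\zeta$. Put $\omega=1/(2-J(\theta))\in[\frac12,1]$ and $B=\omega A/(2\kappa)$, with $A$ evaluated at $\theta$. The set $\Theta$ is a product of a set of marginals and a set of correlation matrices. Varying each factor separately gives
\begin{align}
\langle\nabla_pJ,\,p-p'\rangle&\le2\zeta&&\text{for all feasible }p',\label{eq:vip}\\
\langle B+\Sigma^{-1},\,\Sigma'-\Sigma\rangle&\le\zeta/\kappa&&\text{for all feasible }\Sigma'.\label{eq:vis}
\end{align}
Here matrices carry the Frobenius inner product. By \eqref{eq:Abound} and $\kappa=n^2\sqrt\gamma$, the matrix $B$ is entrywise nonnegative, with $\sum_{i,j}B_{ij}\le1/(2\gamma)$.

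\paragraph{No strong negative correlations.}
Keeping $B$ fixed, let $S$ maximize $\langle B,S\rangle+\log\det S$ over all positive definite correlation matrices. The maximum exists because $\log\det$ tends to $-\infty$ at the boundary. The first-order condition says that $B+S^{-1}$ is diagonal. Thus $S^{-1}$ is positive definite with nonpositive off-diagonal entries. The inverse of such a matrix is entrywise nonnegative, so $S_{ij}\ge0$.

Since $B$ has zero diagonal and $S$ has unit diagonal,
\[
\operatorname{tr}S^{-1}=\langle B+S^{-1},S\rangle=\langle B,S\rangle+d\le\frac1{2\gamma}+d\le\frac1\gamma .
\]
Hence $S\succeq\gamma I$, and we may take $\Sigma'=S$ in \eqref{eq:vis}. The matrix $E=S-\Sigma$ has zero diagonal, so $\langle B+S^{-1},E\rangle=0$. The eigenvalues of $S$ and $\Sigma$ are at most $d$. Therefore
\[
\frac\zeta\kappa\ge\langle\Sigma^{-1}-S^{-1},E\rangle=\bigl\|\Sigma^{-1/2}ES^{-1/2}\bigr\|_F^2\ge\frac{\|E\|_F^2}{d^2}.
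\]
By \eqref{eq:params}, $\|E\|_F\le1/10$. Thus all $\rho_{ij}\ge-1/10$, and Theorem~\ref{thm:domination} applies.

\paragraph{The correlation term.}
Take $\Sigma'=(1-\gamma)\one\one^\top+\gamma I$ in \eqref{eq:vis}. Since $\langle\Sigma^{-1},\Sigma'-\Sigma\rangle\ge-d$,
\[
\sum_{i\ne j}(1-\gamma-\rho_{ij})B_{ij}\le d+\zeta/\kappa .
\]
Multiply by $2\kappa/\omega\le4\kappa$ and use \eqref{eq:Abound}. As $4\zeta\le\kappa$ and $d\ge2$,
\[
\sum_{i\ne j}(1-\rho_{ij})A_{ij}\le4\kappa d+4\zeta+n^2\sqrt\gamma\le5\kappa d=\frac{\eps\delta^6}{12H}.
\]

\paragraph{The marginal term.}
Let $y^*$ minimize $f$. Let $p'$ assign probability $\delta$ to every level of coordinate $i$ other than $y_i^*$. Then $p'$ is feasible and $|p'_e-p^*_e|\le m\delta$. By \eqref{eq:vip} and \eqref{eq:Abound},
\[
\langle\nabla_pJ,p-p^*\rangle\le2\zeta+nm\delta .
\]
Mutation changes $y^*$ with probability at most $n\delta$, so $g(y^*)\le f^*+n\delta$. Theorem~\ref{thm:domination} now gives
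\[
J(\theta)-f^*\le2\zeta+(nm+n)\delta+\frac\eps{12}\le\frac\eps4,
\]
because $2\zeta\le\eps/12$ and $nm+n\le n^2$. \qed

\section{Finite-Population Analysis}
\label{app:runtime}

This appendix proves Theorem~\ref{thm:main}. The parameters \eqref{eq:params} satisfy $12n^2\le1/\delta$, $\kappa\le\delta^6$ and $\gamma\le\delta^{12}$.

\subsection{Smoothness of the likelihood}

\begin{lemma}
\label{lem:smooth}
For all $\theta\in\Theta$ and $x\in\cY$,
\[
-L\le h_\theta(x)\le0,\qquad\|\nabla h_\theta(x)\|\le L,\qquad\|\nabla^2h_\theta(x)\|_{\mathrm{op}}\le L,\qquad
\E_\theta\|\nabla\ell_\theta(Y,U)\|^2\le L^2/2 .
\]
\end{lemma}

\begin{proof}
Fix $(y,u)$ in \eqref{eq:complete} and put $v_i=\Phi(z_i)$, an affine function of $p$. For any partial derivative $\partial$ in $p$,
\[
|\partial v_i|\le\min(v_i,1-v_i)/\delta .
\]
For an interior level this holds because $|\partial v_i|\le1$ and $v_i\in[\delta,1-\delta]$. For level $0$ we have $v_i=u_i\pi_{i0}$, so $|\partial v_i|\le u_i\le v_i/\delta$, while $1-v_i\ge\delta$. Level $m$ is symmetric. Since $\min(\Phi,1-\Phi)\le2\varphi$, differentiating $\Phi(z_i)=v_i$ gives
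\[
|\partial z_i|\le2/\delta,\qquad|\partial\partial'z_i|=|z_i\,\partial z_i\,\partial'z_i|\le4|z_i|/\delta^2 .
\]
Both $\Sigma^{-1}$ and $\Sigma^{-1}-I$ have operator norm at most $1/\gamma$. The matrix $\partial\Sigma/\partial\rho_{ij}$ has operator norm one and rank two. Put $R=1+\|z\|^2$. Differentiating \eqref{eq:complete} term by term and using $\gamma\le\delta$ yields, for all partial derivatives in $\theta$,
\begin{equation}
\label{eq:partials}
|\partial\ell_\theta|\le2R/\gamma^2,\qquad|\partial\partial'\ell_\theta|\le5R/\gamma^3 .
\end{equation}

The mutation kernel does not depend on $\theta$. Differentiating $P_\theta(x)=\sum_y\Pr(x\mid y)\int e^{\ell_\theta(y,u)}du$ gives the usual missing-data identities \citep{louis},
\[
\nabla\log P_\theta(x)=\E[\nabla\ell_\theta\mid x],\qquad
\nabla^2\log P_\theta(x)=\E[\nabla^2\ell_\theta\mid x]+\operatorname{Cov}(\nabla\ell_\theta\mid x).
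\]
To justify the differentiation near a point $\theta^0$, change variables from $u$ to $z^0=z(\theta^0)$. The difference $z(\theta)-z^0$ is bounded uniformly in $u$, and $\Sigma^{-1}\succeq I/d$. The integrands and their derivatives are therefore dominated by a polynomial times $\exp(-\|z^0\|^2/(2d)+O(\|z^0\|))$.

Every mutation probability $\Pr(x\mid y)$ lies in $[\delta^d,1]$. So $P_\theta(x)\ge\delta^d$, and conditioning on $X=x$ multiplies the density of $Z$ by at most $\delta^{-d}$. Also $\E Z_i^{4d}=(4d-1)!!\le(2d)^{2d}$. Jensen's and Minkowski's inequalities give
\[
\E[R^2\mid x]\le\E[R^{2d}\mid x]^{1/d}\le\delta^{-1}(1+2d^2)^2\le9d^4/\delta .
\]
By \eqref{eq:partials}, every first and second partial derivative of $\log P_\theta(x)$ is at most $81d^4/(\delta\gamma^4)$ in absolute value. There are at most $n^2$ parameters. Hence the gradient and the Hessian have norm at most
\[
\frac{81n^6}{\delta\gamma^4}\le\frac1{\delta^4\gamma^4}\le\frac L2 .
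\]
The same quantity bounds $\E_\theta\|\nabla\ell_\theta\|^2$. The gradient and Hessian of $\kappa\log\det\Sigma$ have norm at most $2n^2/\gamma^2\le L/2$. Finally, $\gamma^d\le\det\Sigma\le1$, so $0\le-h_\theta(x)\le2d\log(1/\gamma)\le L$.
\end{proof}

\subsection{Progress in one generation}

\begin{lemma}
\label{lem:progress}
Under the hypotheses of Theorem~\ref{thm:main}, with the expectation conditioned on the run up to $\theta_t$,
\[
\E\,\Psi(\theta_{t+1})\ge\Psi(\theta_t)+\eta\,\one\{\Gamma(\theta_t)>\zeta\}-\frac{\eta\eps}{12}.
\]
\end{lemma}

\begin{proof}
Put $W(\theta)=1-J(\theta)/2$. The elites are independent, with law
\[
P^+(x)=\frac{(1-f(x)/2)\,P_{\theta_t}(x)}{W(\theta_t)} .
\]
Let $Q(\theta)=\E_{P^+}h_\theta(X)$. Since $W(\theta)/W(\theta_t)=\E_{P^+}[P_\theta(X)/P_{\theta_t}(X)]$, we have $\nabla Q(\theta_t)=\nabla\Psi(\theta_t)$. Jensen's inequality and Lemma~\ref{lem:smooth} give, for $\theta\in\Theta$,
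\begin{equation}
\label{eq:minorant}
\Psi(\theta)-\Psi(\theta_t)\ \ge\ Q(\theta)-Q(\theta_t)\ \ge\ T(\theta):=\langle\nabla\Psi(\theta_t),\theta-\theta_t\rangle-\frac L2\|\theta-\theta_t\|^2 .
\end{equation}
Always $\max_\Theta T\ge0$. If $\Gamma(\theta_t)>\zeta$, move the fraction $\zeta/(4n^2L)$ of the way toward a point attaining $\Gamma(\theta_t)$. Since the diameter is at most $2n$, this shows that $\max_\Theta T\ge\eta$.

It remains to show that the expected gain of either refit is at least $\max_\Theta T-\eta\eps/12$. Put
\[
\xi=2nL\sqrt{\frac{\log(5nK)}K}\le\frac{\eta\eps}{48}.
\]

\emph{Full refit.} Let $\hat Q$ be the elite average of $h_\theta$. Take a $1/K$-net of $\Theta$ with at most $(5nK)^{n^2}$ points. Hoeffding's maximal inequality on the net and the Lipschitz bound of Lemma~\ref{lem:smooth} give
\[
\E\sup_\Theta|\hat Q-Q|\le nL\sqrt{\frac{\log(5nK)}K}+\frac{2L}K\le\xi .
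\]
Hence $\E Q(\theta_{t+1})\ge\max_\Theta Q-2\xi-\eta\eps/24$. Both inequalities of \eqref{eq:minorant} now give the claim.

\emph{Gradient refit.} The law of $(Y,U,X)$ for an elite has density $(1-f(X)/2)/W(\theta_t)\le2$ with respect to its law before selection. Differentiating $W$ under the integral shows that $\E\hat s=\nabla\Psi(\theta_t)$. By Lemma~\ref{lem:smooth}, $\E\|\hat s-\nabla\Psi(\theta_t)\|\le L/\sqrt K$. The refit objective $\hat T$ therefore satisfies $\E\sup_\Theta|\hat T-T|\le2nL/\sqrt K\le\xi$. Hence $\E T(\theta_{t+1})\ge\max_\Theta T-2\xi-\eta\eps/24$, and \eqref{eq:minorant} again gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Define the potential
\[
\Delta(\theta)=\log(1-f^*/2)-\Psi(\theta)=\int_{f^*}^{J(\theta)}\frac{ds}{2-s}-\kappa\log\det\Sigma .
\]
Using $\log x\le\sqrt x$, we have
\[
0\le-\kappa\log\det\Sigma\le2\kappa d\log(n^2/\kappa)\le2dn\sqrt\kappa\le2n^2\delta^3\le\eps/12 .
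\]
Consequently
\begin{equation}
\label{eq:potential}
\frac{J-f^*}2\le\Delta\le J-f^*+\frac\eps{12},\qquad\Delta\le\log2+\frac1{12}<1 .
\end{equation}
Write $\Delta_t=\Delta(\theta_t)$. If $\Delta_t>\eps/3$, then $J(\theta_t)-f^*>\eps/4$, so $\Gamma(\theta_t)>\zeta$ by Theorem~\ref{thm:stationary}. In all cases, then, $\one\{\Gamma(\theta_t)>\zeta\}\ge\Delta_t-\eps/3$. Lemma~\ref{lem:progress} gives
\[
\E\Delta_{t+1}\le(1-\eta)\,\E\Delta_t+\eta\,\frac{5\eps}{12}.
\]
Thus $\E\Delta_t\le e^{-\eta t}+5\eps/12\le\eps/2$ for the stated $t$. By \eqref{eq:potential}, $\E J(\theta_t)-f^*\le\eps$. \qed

\section{Problem Classes}
\label{app:classes}

\subsection{Proof of Proposition~\ref{prop:ratio}}

Fix $e,e'$ and put $c=-D_eD_{e'}f$, so that $0\le c\le2$. By \eqref{eq:curv}, it suffices to show $\max c\le H\,\E_\nu c$ whenever $\nu$ is the law of $X$ given some $Y=y$. The second assertion is then immediate.

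If $f$ has order $r$, then $c$ has order $r-2$. The law $\nu$ is a product of laws $\nu_i$ whose atoms all have mass at least $\delta$. For each $i$, choose an orthonormal basis of $L^2(\nu_i)$ containing the constant function. The squares of the nonconstant basis functions sum to $1/\nu_i(x_i)-1$ at $x_i$. Products with at most $r-2$ nonconstant factors form an orthonormal basis of the functions of order $r-2$. The reproducing kernel $k$ of this space therefore satisfies
\[
k(x,x)=\sum_{|S|\le r-2}\ \prod_{i\in S}\Bigl(\frac1{\nu_i(x_i)}-1\Bigr)\le(1+d/\delta)^{r-2}.
\]
By Cauchy--Schwarz, the same bound holds for $|k(x,x')|$. Since $c\ge0$,
\[
c(x)=\E_\nu\bigl[k(x,X)\,c(X)\bigr]\le(1+d/\delta)^{r-2}\,\E_\nu c ,
\]
which proves the first assertion. \qed

\subsection{Proof of Corollary~\ref{cor:classes}}

\paragraph{Supports and values.}
Take $m=2\lceil\Lambda/\eps\rceil$. Divide each of $[-1,0)$ and $(0,1]$ into $m/2$ equal cells, and let $\{0\}$ be the middle cell. Let $f(y)$ be the mean of $F$ when the coordinates are drawn independently and uniformly from the cells labeled by $y$. One evaluation of $F$ is then a noisy evaluation of $f$.

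Realize the draw in coordinate $i$ with the same relative position in every cell. It is then an increasing function of $y_i$, so $f$ inherits sign-submodularity and order $r$ from $F$. The penalty is constant on each product of cells, and $F_0$ varies there by at most $2\Lambda/m\le\eps$. Hence $f^*\le\inf F+\eps$. Apply Theorem~\ref{thm:main}.

\paragraph{Exact optimization.}
Divide the objective by $M\geq1$ and take $\eps=1/(2M)$. Every nonoptimal point has excess cost at least $1/M$, so Markov's inequality gives the claim.

\paragraph{Unbounded order.}
The modified objective takes values in $[0,1]$ and differs from $f$ by at most $\eps$. All its mixed differences are at most $-2\eps/n^2$. Its curvature ratio is thus at most $n^2/\eps$ by Proposition~\ref{prop:ratio}, and Theorem~\ref{thm:main} applies. \qed

\section{Restricted Models}
\label{app:baselines}

\subsection{Proof of Theorem~\ref{thm:independent}}

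We compare the run with a run without selection. Doerr and Zheng \citep{doerrzheng} use such a comparison for single frequencies. We need it jointly for all coordinates.

The cubic in \eqref{eq:cubic} is increasing on $[0,0.54]$, so every point of cost below $1/10$ has $\|x\|_0>0.54d$. Let $\tilde f$ be obtained by replacing $s$ with $\min(s,0.54)$. Then $\tilde f$ is nondecreasing. The runs on $f$ and $\tilde f$ coincide until the first point with $\|x\|_0>0.54d$ is sampled. It suffices to bound the probability of sampling such a point in the run on $\tilde f$.

\paragraph{The refits are monotone.}
Let $\bar X_i$ and $\bar Y_i$ be the elite frequencies after and before mutation. The full refit and the gradient refit replace $p_i$ by
\[
\frac{\bar X_i-\delta}{1-2\delta}
\qquad\text{and}\qquad
p_i+\frac1L\Bigl(\frac{\bar Y_i}{p_i}-\frac{1-\bar Y_i}{1-p_i}\Bigr),
\]
respectively, clipped to $[\delta,1-\delta]$. Both maps are nondecreasing in the frequency and in $p_i$, the second because $L\ge\delta^{-2}$. Both commute with exchanging $0$ and $1$.

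\paragraph{Comparison with the neutral run.}
Let $p'_t$ be the run in which every sampled individual is kept. Its coordinates are independent and symmetric about $1/2$. Averaged over that run, a fresh sample in any generation is therefore uniform on $\{0,1\}^d$.

In the run on $\tilde f$, the law of an elite $X$ is a product law reweighted by a nonincreasing function. The same is true of its unmutated version $Y$. Harris' inequality \citep{harris} states that a nondecreasing and a nonincreasing function of independent variables are nonpositively correlated. Each of these two elite laws is thus stochastically dominated by its law before selection. By induction, the runs can be coupled so that $p_t\le p'_t$ coordinatewise for all $t$.

Hoeffding's inequality now shows that a fresh sample in any generation has $\|x\|_0>0.54d$ with probability at most $e^{-0.0032d}$. Think of each generation as drawing from an infinite sequence of independent candidates. The first $N$ evaluated points are among the first $N$ candidates of the first $N$ generations. A union bound gives probability at most $N^2e^{-0.0032d}$, which is at most $e^{-d/1000}$ for $N\le e^{d/1000}$. \qed

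\subsection{Proof of Proposition~\ref{prop:trap}}

Put $s=x_1-1$. Minimizing over $x_2$ gives
\begin{equation}
\label{eq:cases}
F(x)-\frac32\ \ge\
\begin{cases}
17/10,&x_1=0,\\
4s^2,&x_1\ne0,\ x_2=0,\\
\frac45(1-s)^2-\frac12,&x_1\ne0,\ x_2\ne0.
\end{cases}
\end{equation}
Let $G=V-1$, so that $s=G$ whenever $X_1\neq0$.

\paragraph{Gaussian values.}
By \eqref{eq:cases}, $F(X)-\frac32\ge G^2$ when $|G|\le1/10$, and $F(X)-\frac32\ge-\frac12$ always. In both cases $F(X)-\frac32\ge G^2-5100\,G^4$. A Gaussian variable with second moment $v$ has fourth moment at most $3v^2$. Hence $\E F(X)-\frac32\ge v-15300\,v^2\ge0$ for $v\le10^{-5}$.

\paragraph{Values independent of the support.}
If $\E G^2=\infty$, then $\E F(X)=\infty$. Otherwise use
\[
\tfrac45(1-s)^2-\tfrac12+\tfrac43s^2=\tfrac{32}{15}\bigl(s-\tfrac38\bigr)^2\ge0 .
\]
By \eqref{eq:cases} and independence,
\[
\E F(X)-\tfrac32\ \ge\ \Bigl(4\Pr(X_1\ne0,X_2=0)-\tfrac43\Pr(X_1\ne0,X_2\ne0)\Bigr)\,\E G^2 .
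\]
The first probability is at least $1/4$ and the second at most $3/4$, so the right side is nonnegative. \qed

\end{document}
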